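# The Optimal Trade-off between Regret, Violation and Queries in Online Convex Optimization with Long Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdavi, Jin and Yang showed that one first order evaluation of the constraints per round can replace the projection in online gradient descent, with $O(\sqrt T)$ regret and $O(T^{3/4})$ violation. We determine the optimal violation for this problem without Slater's condition. Suppose that the constraint gradients are Hölder continuous with exponent $\nu\in[0,1]$, that $q$ evaluations are allowed per round, and that the regret must be $O(\sqrt{kT})$. The optimal dimension-free violation is then of order
$$T^{(1-\nu)/2}\,k^{-\nu}\,q^{-(1+3\nu)/2}\sqrt{\min\{1/\nu,\ \log(T/k)\}}.$$
One algorithm attains this rate without knowing the smoothness, and a lower bound for randomized algorithms matches it up to a universal constant. In particular, smooth constraints admit $O(\sqrt T)$ regret and $O(1)$ violation with one evaluation per round. A second algorithm, designed for many constraints, needs only one weighted gradient per evaluation. For linear constraints it lowers the known $O(T^{1/4})$ violation to $O(\sqrt{\log T})$, which is optimal in the Euclidean norm among deterministic algorithms based on matrix-vector products.

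## 1. Introduction

In online convex optimization, a learner chooses a point $x_t$ in each of $T$ rounds and then pays $f_t(x_t)$ for a convex loss $f_t$. Its performance relative to a convex set $\mathcal K$ is measured by the regret
$$\mathfrak R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$
Online gradient descent has $O(\sqrt T)$ regret (Zinkevich, 2003), but it projects onto $\mathcal K$ in every round. When $\mathcal K$ is described by convex inequalities $g_i(x)\le0$, each projection is a convex program.

Mahdavi et al. (2012) avoid this cost by allowing infeasible decisions and asking only that the sums $\sum_t g_i(x_t)$ be small. Their main theorem gives $O(\sqrt T)$ regret and $O(T^{3/4})$ violation from one evaluation of the constraints and their gradients per round. The bounds depend neither on the dimension nor on a Slater margin. They ask whether the violation can be reduced and what the optimal lower bounds are.

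Later work has made progress on the first question. Jenatton et al. (2016) traded regret against violation. Yuan and Lamperski (2018) extended the bounds to the *hard* violation, in which feasible rounds do not compensate for infeasible ones. Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ hard violation, even for time-varying constraints; see also Yu et al. (2026). Aggarwal (2026) obtained $O(\sqrt{T\log T})$ for the signed violation, with a matching lower bound that relies on noise in the constraint values. For smooth constraints, Kolev et al. (2023) project onto a local polytope and obtain violation $O(1/\sqrt t)$ in round $t$, which sums to $O(\sqrt T)$.

The constant bounds that we know of need something more. Yu and Neely (2020) and Qiu et al. (2023) obtain $O(1)$ violation under Slater's condition, with a constant that diverges as the margin vanishes. Without that condition, the bound of Yu and Neely is $O(T^{1/4})$, and Yi et al. (2021) reach the same order for the hard violation. Guo et al. (2022) obtain $O(1)$ hard violation without a margin. However, like Yu and Neely and Yi et al., they solve a convex program involving the constraint functions in every round. For general constraints this can be as expensive as the projection.

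We return to the original computational setting, with few first order evaluations per round and no margin, and answer both questions. The table shows the violation at $O(\sqrt T)$ regret in this setting.

| Constraints | Best earlier bound known to us | This paper |
|---|---|---|
| Lipschitz gradients | $O(\sqrt T)$ | $\Theta(1)$, hard and signed |
| $\nu$-Hölder gradients, $0<\nu<1$ | $O(\sqrt{T\log T})$, signed | $\Theta(T^{(1-\nu)/2})$, hard and signed |
| Lipschitz only | $O(\sqrt T\log T)$ hard, $O(\sqrt{T\log T})$ signed | $\Theta(\sqrt{T\log T})$, hard and signed |
| Linear, matrix-vector products only | $O(T^{1/4})$, signed | $\Theta(\sqrt{\log T})$, signed, Euclidean norm |

Our contributions are the following.

- An algorithm that attains the rate in the abstract for every regret budget, query budget and Hölder exponent, without knowing the smoothness (Theorem 3).
- A variant for many constraints that needs one weighted gradient and $O(d+m)$ arithmetic operations per query, where $d$ is the dimension and $m$ the number of constraints (Theorem 6).
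- A lower bound that matches Theorem 3 up to a universal constant. It holds for randomized learners and one fixed constraint with exact feedback (Theorem 8). In particular, some smoothness is necessary to go below $\sqrt{T\log T}$.
- A lower bound for deterministic learners that matches Theorem 6 on linear constraints (Theorem 9).

Both lower bounds use a dimension polynomial in the total number of queries. They concern dimension-free guarantees, like that of Mahdavi et al.

Several tools are borrowed. Our inner routine is the accelerated prox-level step of Lan (2015) with the level set to zero. Chen et al. (2014) give a version for ball constraints, and Deng et al. (2024) treat functional constraints. Blocks combined with infeasible projections appear in Garber and Kretzu (2022), and online steps onto linearized constraints appear in Hutchinson and Alizadeh (2025). Section 4 uses smoothing in the sense of Nesterov (2005). The lower bounds build on the hidden chains of Nemirovski and Yudin (1983), the local smoothing of Guzmán and Nemirovski (2015), and random rotations as in Woodworth and Srebro (2016). What we add is a rule that converts negative regret into computation, and a multiscale adversary showing that this conversion is optimal.

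Section 2 fixes the model. Sections 3 and 4 present the two algorithms, Section 5 gives the lower bounds, and Section 6 lists open questions.

## 2. Notation and Setting

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $[\cdot]_+$ for the coordinatewise positive part, and $\Pi_C$ for the projection onto $C$. Let
$$\mathcal B=\{x\in\mathbb R^d:\|x\|\le R\},\qquad \mathcal K=\{x\in\mathcal B: g_i(x)\le0,\ i\in[m]\}\neq\emptyset .$$
All losses and constraints are convex on a neighborhood of $\mathcal B$, and $\nabla$ denotes a fixed choice of subgradient. We assume $\|\nabla f_t\|\le G$ on $\mathcal B$. Put $g=(g_1,\dots,g_m)$, and let $J(y)$ be the matrix with rows $\nabla g_i(y)^\top$.

The learner knows $T$, $R$ and $G$. In round $t$ it plays $x_t\in\mathcal B$ and sees $f_t$ and $g(x_t)$. It may then make up to $q$ adaptive queries, where $q\ge 1$ is an integer. A query at any $y\in\mathcal B$ returns $g(y)$ and $J(y)$. The learner has no other access to the constraints.

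The hard violation and the signed, or long term, violation are
$$V_T^+=\sum_{t=1}^T\big\|[g(x_t)]_+\big\|_\infty,\qquad V_{T,p}=\Big\|\Big[\sum_{t=1}^T g(x_t)\Big]_+\Big\|_p\quad(p\in\{2,\infty\}).$$
The theorem of Mahdavi et al. bounds $V_{T,\infty}$, which is at most $V_T^+$.

**Assumption 1.** There are $\nu\in[0,1]$ and $H\ge0$ such that, for all $i\in[m]$ and $x,y\in\mathcal B$,
$$g_i(x)\le g_i(y)+\nabla g_i(y)^\top(x-y)+H\|x-y\|^{1+\nu}.$$

Constraints with subgradients bounded by $L$ satisfy this with $\nu=0$ and $H=2L$, so the original setting is included. The assumption also holds when the gradients are $\nu$-Hölder with constant $H$.

An integer $k\in[T]$ will set the regret budget $6GR\sqrt{kT}$. With the convention $1/0=\infty$, define
$$\Lambda=\log_2\frac{2T}{k},\qquad \Lambda_\nu=\min\Big\{\frac2\nu,\Lambda\Big\},\qquad \Phi=\frac{HR^{1+\nu}\,T^{(1-\nu)/2}\sqrt{\Lambda_\nu}}{k^{\nu}\,q^{(1+3\nu)/2}}. \tag{1}$$

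## 3. Online Convex Optimization with Hölder Smooth Long Term Constraints

The analysis of Mahdavi et al. bounds the sum of the regret and a function of the violation. It then isolates the violation by using that the regret is at least $-O(T)$. The difficult case is therefore the one in which the learner does much better than the comparator.

In that case the learner has regret to spare. It can afford to update less often, and so to spend more queries on each decision. Our algorithm measures its spare regret by the squared lengths of its feasibility corrections. Whenever these add up to a constant, it doubles the time between updates.

### 3.1 An Efficient Algorithm with $O(\sqrt{kT})$ Regret and Optimal Violation

The inner routine takes a point $w\in\mathcal B$, a number of queries $N$, and a finite family $h=(h_i)$ of convex functions that are nonpositive on $\mathcal K$.

> **Algorithm 1: $\mathrm{Level}(h,w,N)$**
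>
> Set $v^0=z^0=w$. For $s=1,\dots,N$, with $\alpha_s=2/(s+1)$:
>
> 1. Query $h$ at $y^s=(1-\alpha_s)v^{s-1}+\alpha_sz^{s-1}$.
> 2. Let $C_s$ be the set of $z\in\mathcal B$ such that $(w-z^{s-1})^\top(z-z^{s-1})\le0$ and $h_i(y^s)+\nabla h_i(y^s)^\top(z-y^s)\le0$ for all $i$.
> 3. Set $z^s=\Pi_{C_s}(w)$ and $v^s=(1-\alpha_s)v^{s-1}+\alpha_sz^s$.
>
> Return $(v^N,z^N)$.

The next lemma follows the analysis of Lan (2015). We need the error in terms of the distance actually traveled, rather than the diameter of $\mathcal B$.

**Lemma 1.** *Suppose that, for all $i$ and $x,y\in\mathcal B$,*
$$h_i(x)\le h_i(y)+\nabla h_i(y)^\top(x-y)+H'\|x-y\|^{1+\nu}+M\|x-y\|^2,$$
*where $H',M\ge0$. Then Algorithm 1 is well defined. Its output $(v,z)$ and the distance $\Delta=\|z-w\|$ satisfy*

- *(a) $\|z-u\|^2\le\|w-u\|^2-\Delta^2$ for every $u\in\mathcal K$;*
- *(b) $v\in\mathcal B$ and $\|v-w\|\le\Delta$;*
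- *(c) $\max_i h_i(v)\le 4H'\Delta^{1+\nu}N^{-(1+3\nu)/2}+4M\Delta^2N^{-2}$.*

**Proof.** We first show by induction that $\mathcal K\subseteq C_s$. Points of $\mathcal K$ satisfy the linearized constraints by convexity. The remaining inequality is trivial for $s=1$. For $s>1$ it is the optimality condition of $z^{s-1}=\Pi_{C_{s-1}}(w)$, applied to a point of $\mathcal K\subseteq C_{s-1}$. Part (a) is now the Pythagorean inequality for the projection onto $C_N$.

Let $\delta_s=\|z^s-z^{s-1}\|$. Since $z^s\in C_s$, we have $\|z^s-w\|^2\ge\|z^{s-1}-w\|^2+\delta_s^2$. Hence $\|z^s-w\|\le\Delta$ for all $s$, and $\sum_s\delta_s^2\le\Delta^2$. Part (b) follows because $v$ is a convex combination of the $z^s$.

For (c), fix $i$ and let $l_s$ be the linearization of $h_i$ at $y^s$. We have $l_s(z^s)\le0$, $l_s(v^{s-1})\le h_i(v^{s-1})$, and $\|v^s-y^s\|=\alpha_s\delta_s$. Therefore
$$h_i(v^s)\le(1-\alpha_s)h_i(v^{s-1})+H'(\alpha_s\delta_s)^{1+\nu}+M(\alpha_s\delta_s)^2 .$$
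Multiply by $s(s+1)$ and sum over $s$. Since $s(s+1)(1-\alpha_s)=(s-1)s$, the function values telescope. Also $s(s+1)\alpha_s^{1+\nu}\le4N^{1-\nu}$ and $s(s+1)\alpha_s^2\le4$. Thus
$$N(N+1)\,h_i(v)\le4H'N^{1-\nu}\sum_s\delta_s^{1+\nu}+4M\Delta^2 .$$
Hölder's inequality gives $\sum_s\delta_s^{1+\nu}\le N^{(1-\nu)/2}\Delta^{1+\nu}$, which proves (c). ∎

The online algorithm divides time into blocks. While it plays one point, it computes the next.

> **Algorithm 2: Gradient Descent with Doubling Blocks**
>
> Set $\sigma=\frac R6\sqrt{k/T}$, $\bar x_1=w_1=0$, $n_1=k$ and $E=0$. For $b=1,2,\dots$, until round $T$:
>
> 1. Play $\bar x_b$ for $n_b$ rounds. Let $\ell_b$ be the sum of $\nabla f_t(\bar x_b)$ over these rounds.
> 2. Using the queries of the same rounds, compute $(\bar x_{b+1},z_b)=\mathrm{Level}(g,w_b,qn_b)$. Put $\Delta_b=\|z_b-w_b\|$.
> 3. Set $w_{b+1}=\Pi_{\mathcal B}\big(z_b-\frac{\sigma}{Gn_b}\ell_b\big)$.
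> 4. Add $\Delta_b^2$ to $E$. If $E\ge8R^2$, set $n_{b+1}=2n_b$ and reset $E=0$. Otherwise set $n_{b+1}=n_b$.

Let $B$ be the index of the last block, and let $t_b$ be the number of rounds played in block $b$. Thus $t_b=n_b$ for $b<B$ and $t_B\le n_B$. For the analysis only, we let steps 2 and 3 of block $B$ run to completion.

*Phase* $j\ge0$ consists of the blocks with $n_b=2^jk$. Blocks $b<B$ have $n_b\le T$, so they occupy at most $\Lambda$ phases. Since $\Delta_b\le2R$,
$$\sum_{b\text{ in phase }j}\Delta_b^2\le12R^2. \tag{2}$$

The following proposition shows that the doubling costs no regret.

**Proposition 2.** *Algorithm 2 satisfies $\mathfrak R_T\le6GR\sqrt{kT}$. This remains true if, in each block, $g$ is replaced in step 2 by any finite family of convex functions that are nonpositive on $\mathcal K$.*

**Proof.** We use only parts (a) and (b) of Lemma 1, whose proofs need no smoothness. Fix $u\in\mathcal K$ and let $D_b=\|w_b-u\|^2$. By convexity, the regret against $u$ is at most $\sum_b\ell_b^\top(\bar x_b-u)$.

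Nonexpansiveness of $\Pi_{\mathcal B}$, the bound $\|\ell_b\|\le Gt_b$, and Lemma 1(a) give
$$\ell_b^\top(z_b-u)\le\frac{Gn_b}{2\sigma}\big(D_b-D_{b+1}-\Delta_b^2\big)+\frac{G\sigma t_b}{2}. \tag{3}$$
For $b\ge2$, apply the triangle inequality along $\bar x_b,\,w_{b-1},\,z_{b-1},\,w_b,\,z_b$. Lemma 1(b) and the arithmetic-geometric mean inequality give
$$\|\bar x_b-z_b\|\le2\Delta_{b-1}+\sigma+\Delta_b\le\frac{\Delta_{b-1}^2}{10\sigma}+\frac{\Delta_b^2}{20\sigma}+16\sigma .$$
This also holds for $b=1$ with $\Delta_0=0$. Since $t_b\le n_b$ and $n_{b+1}\le2n_b$,
$$\sum_b\ell_b^\top(\bar x_b-z_b)\le\frac{G}{4\sigma}\sum_bn_b\Delta_b^2+16G\sigma T. \tag{4}$$

Summation by parts, with $D_1\le R^2$ and $D_b\le4R^2$, yields
$$\sum_bn_b(D_b-D_{b+1})\le kR^2+4R^2\sum_{b<B}(n_{b+1}-n_b)\le kR^2+\frac12\sum_bn_b\Delta_b^2. \tag{5}$$
The last step holds because an increase from $n$ to $2n$ ends a phase over which $\sum n_b\Delta_b^2\ge8R^2n$.

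When we combine (3), (4) and (5), the terms in $\Delta_b^2$ cancel. This leaves
$$\mathfrak R_T\le\frac{GkR^2}{2\sigma}+\frac{33}{2}G\sigma T=\frac{23}{4}GR\sqrt{kT}.\qquad∎$$

**Theorem 3.** *Under Assumption 1, for every $k\in[T]$ and every sequence of losses, Algorithm 2 makes $q$ queries per round and satisfies*
$$\mathfrak R_T\le6GR\sqrt{kT},\qquad V_T^+\le k\big\|[g(0)]_+\big\|_\infty+140\,\Phi .$$
*In particular, for smooth constraints ($\nu=1$) and $k=q=1$,*
$$\mathfrak R_T\le6GR\sqrt T,\qquad V_T^+\le\big\|[g(0)]_+\big\|_\infty+200HR^2 .$$

**Proof.** The regret bound is Proposition 2. The first block contributes $k\|[g(0)]_+\|_\infty$ to the violation. For $b<B$, block $b+1$ has at most $2n_b$ rounds. By Lemma 1(c) with $H'=H$ and $M=0$, it contributes at most
$$\epsilon_b=8H\,q^{-(1+3\nu)/2}\,n_b^{(1-3\nu)/2}\Delta_b^{1+\nu}.$$
Hölder's inequality and $\sum_{b<B}n_b\le T$ give
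$$\sum_{b<B}n_b^{\frac{1-3\nu}2}\Delta_b^{1+\nu}
=\sum_{b<B}n_b^{\frac{1-\nu}2}\Big(n_b^{-\frac{2\nu}{1+\nu}}\Delta_b^2\Big)^{\frac{1+\nu}2}
\le T^{\frac{1-\nu}2}\Big(\sum_{b<B}n_b^{-\frac{2\nu}{1+\nu}}\Delta_b^2\Big)^{\frac{1+\nu}2}.$$

By (2) and $2\nu/(1+\nu)\ge\nu$, the last sum is at most $12R^2k^{-2\nu/(1+\nu)}\sum_j2^{-j\nu}$. The sum over $j$ has at most $\Lambda$ terms, and $2^{-\nu}\le1-\nu/2$. It is therefore at most $\Lambda_\nu$.

Finally, $\Lambda_\nu^{\nu/2}\le e^{1/e}$, because $\Lambda_\nu\le2/\nu$ and $x^{1/x}\le e^{1/e}$ for $x>0$. Hence
$$\sum_{b<B}\epsilon_b\le96\,e^{1/e}\,\Phi\le140\,\Phi. \tag{6}$$
The special case follows from $\Lambda_1\le2$. ∎

**Remark.** The term in $g(0)$ vanishes when $0\in\mathcal K$, which is a standing assumption in Mahdavi et al. The algorithm uses neither $\nu$ nor $H$.

Each query is followed by a projection onto the intersection of $\mathcal B$ with $m+1$ halfspaces. The solution lies in the span of $w$ and the normals. After $O(m^2d)$ operations, what remains is a problem in dimension at most $m+2$, so the cost is $O(d)$ for fixed $m$. When $\nu=0$, we can always reduce to $m=1$ by passing to $\max_i g_i$.

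### 3.2 An Algorithm without Violation of the Long Term Constraints

Under a Slater margin, $O(\sqrt T)$ regret is known to be compatible with zero violation (see Hutchinson and Alizadeh, 2025). Theorem 3 shows that, for $\nu>0$, the margin need only affect a lower order term of the regret.

**Corollary 4.** *Suppose that Assumption 1 holds and that $g_i(0)\le-\varepsilon<0$ for all $i$. Then a learner with $q$ queries per round can guarantee $\sum_tg_i(x_t)\le0$ for all $i$, together with*
$$\mathfrak R_T\le6GR\sqrt{kT}+140\,GR\,\Phi/\varepsilon .$$

**Proof.** Put $V=140\Phi$ and $\theta=V/(V+\varepsilon T)$. Run Algorithm 2 on the losses $x\mapsto f_t((1-\theta)x)$. When it proposes $x_t'$, play $x_t=(1-\theta)x_t'$. By convexity,
$$\sum_tg_i(x_t)\le(1-\theta)V-\theta\varepsilon T=0 .$$
Replacing the comparator $(1-\theta)u$ by $u$ adds at most $\theta GRT\le GRV/\varepsilon$ to the regret. ∎

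For smooth constraints, a margin of order $T^{-1/2}$ is therefore enough for $O(\sqrt T)$ regret and zero violation.

## 4. A Potential Based Approach for Many Constraints

When $m$ is large, projecting onto all the linearized constraints is expensive. Passing to their maximum does not help, because it destroys smoothness. We instead give the inner routine a single constraint, which asks that a smoothed norm of the accumulated violation should not increase. Fix $p\in\{2,\infty\}$.

**Assumption 2.** For all $x,y\in\mathcal B$ and $v\in\mathbb R^d$,
$$\|g(x)-g(y)-J(y)(x-y)\|_p\le H\|x-y\|^{1+\nu},\qquad\|J(y)v\|_p\le L\|v\|,$$
where $L>0$ is known.

For $p=\infty$, this is Assumption 1 together with $\|\nabla g_i\|\le L$. For $\tau>0$ and $Q\in\mathbb R^m$, define
$$S(Q)=\begin{cases}\sqrt{\tau^2+\|[Q]_+\|^2},&p=2,\\[2pt] \tau\ln\big(1+\sum_ie^{Q_i/\tau}\big),&p=\infty.\end{cases}$$
Let $c_2=1$ and $c_\infty=\ln(m+1)$.

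**Lemma 5.** *The function $S$ is convex, coordinatewise nondecreasing, and $1$-Lipschitz for $\|\cdot\|_p$. Moreover,*
$$\|[Q]_+\|_p\le S(Q)\le\|[Q]_+\|_p+c_p\tau,\qquad S(Q+v)\le S(Q)+\nabla S(Q)^\top v+\frac{\|v\|_p^2}{2\tau}.$$

**Proof.** All claims except the last follow directly from the formulas. For $p=\infty$, the Hessian is $(\operatorname{diag}\pi-\pi\pi^\top)/\tau$, where $\pi=\nabla S\ge0$ and $\|\pi\|_1\le1$. Its quadratic form is thus at most $\|v\|_\infty^2/\tau$.

For $p=2$, we have $\|[Q+v]_+\|\le\|[Q]_++v\|$, so
$$S(Q+v)^2\le S(Q)^2+2[Q]_+^\top v+\|v\|^2 .$$
Now use the concavity of the square root, together with $\nabla S(Q)=[Q]_+/S(Q)$ and $S(Q)\ge\tau$. ∎

> **Algorithm 3: Doubling Blocks with One Aggregated Constraint**
>
> Set $\tau=(10LR/q)\sqrt{\Lambda/c_p}$. Run Algorithm 2, replacing $g$ in step 2 of block $b$ by the single function
> $$h_b(x)=S\big(Q_b+2n_b\,g(x)\big)-S(Q_b),\qquad Q_b=\sum_{a\le b}n_a\,g(\bar x_a).$$

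The vector $Q_b$ is known as soon as $\bar x_b$ has been played once. A subgradient of $h_b$ at $y$ is $2n_bJ(y)^\top\lambda$, where $\lambda=\nabla S(Q_b+2n_bg(y))\ge0$. A query therefore needs only $g(y)$ and one weighted gradient $\sum_i\lambda_i\nabla g_i(y)$, as in the primal-dual method of Mahdavi et al. The projection involves two halfspaces, so the remaining work is $O(d+m)$.

**Theorem 6.** *Under Assumption 2, Algorithm 3 satisfies $\mathfrak R_T\le6GR\sqrt{kT}$ and*
$$V_{T,p}\le k\big\|[g(0)]_+\big\|_p+140\,\Phi+\frac{20LR}{q}\sqrt{c_p\Lambda}.$$

**Proof.** Since $S$ is convex and nondecreasing, $h_b$ is convex and nonpositive on $\mathcal K$. Proposition 2 gives the regret bound.

By Lemma 5 and Assumption 2,
$$\begin{aligned}
h_b(x)&\le S\big(Q_b+2n_bg(y)+2n_bJ(y)(x-y)\big)-S(Q_b)+2n_bH\|x-y\|^{1+\nu}\\
&\le h_b(y)+\nabla h_b(y)^\top(x-y)+2n_bH\|x-y\|^{1+\nu}+\frac{2n_b^2L^2}{\tau}\|x-y\|^2 .
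\end{aligned}$$
Apply Lemma 1(c) with $N=qn_b$. The accelerated rate $N^{-2}$ cancels the factor $n_b^2$. With $\epsilon_b$ as in the proof of Theorem 3, we obtain
$$h_b(\bar x_{b+1})\le\epsilon_b+\frac{8L^2\Delta_b^2}{\tau q^2}.$$
For $b<B$ we have $t_{b+1}\le2n_b$, so the convexity of $S$ gives
$$S\big(Q_b+t_{b+1}g(\bar x_{b+1})\big)-S(Q_b)\le\frac{t_{b+1}}{2n_b}h_b(\bar x_{b+1})\le\epsilon_b+\frac{8L^2\Delta_b^2}{\tau q^2}.$$
The left sides telescope to $S(\sum_tg(x_t))-S(kg(0))$. By (2), $\sum_{b<B}\Delta_b^2\le12R^2\Lambda$. Using (6) and Lemma 5, we conclude that
$$V_{T,p}\le k\|[g(0)]_+\|_p+c_p\tau+140\,\Phi+\frac{96L^2R^2\Lambda}{\tau q^2}.$$
Substituting the value of $\tau$ finishes the proof. ∎

With $k=q=1$ and linear or smooth constraints, the regret is $O(\sqrt T)$ and every constraint has long term violation $O(\sqrt{\log(m+1)\log T})$.

## 5. Lower Bounds on the Violation of Constraints

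Both lower bounds proceed in stages, and the scale of the losses doubles from one stage to the next. The adversary may stop after any stage, so the learner cannot rely on its earlier gains for long. The following lemma expresses this.

**Lemma 7.** *Let $W\ge0$, and suppose that real numbers $s_1,\dots,s_P$ satisfy $\sum_{i\le j}2^{i-j}s_i\ge W/2$ for every $j\in[P]$. Then $\sum_js_j\ge PW/4$.*

**Proof.** Let $U_j=\sum_{i\le j}2^{i-j}s_i$ and $U_0=0$. Then $s_j=U_j-U_{j-1}/2$, so $\sum_js_j=U_P+\frac12\sum_{j<P}U_j\ge PW/4$. ∎

**Theorem 8.** *There are universal constants $c,C>0$ with the following property. Let $\nu\in[0,1]$, $G,R,H>0$, $T\ge576k$ and $d\ge C(qT)^7$. Consider the instances with linear losses fixed in advance and a single constraint $g$ that satisfies Assumption 1 and $g(0)=0$. If a possibly randomized learner with $q$ queries per round has $\mathbb E\,\mathfrak R_T\le6GR\sqrt{kT}$ on all these instances, then on one of them*
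$$\mathbb E\sum_{t=1}^Tg(x_t)\ge c\,\Phi .$$

**Proof.** By rescaling, assume $G=R=H=1$.

*Parameters.* Set
$$P=\Big\lfloor\min\Big\{\frac1\nu,\ \log_{16}\frac{T}{36k}\Big\}\Big\rfloor,\qquad n=72\cdot8^Pk,\qquad I=\Big\lfloor\frac{T}{Pn}\Big\rfloor .$$
Then $P\ge1$ and $P\nu\le1$. Since $\Lambda\le11\log_{16}(T/(36k))$, we also have $P\ge\Lambda_\nu/22$. From $P\le2^{P-1}$ we get $Pn\le36\cdot16^Pk\le T$, and hence $T/2\le PIn\le T$.

The first $PIn$ rounds form $P$ stages, each made of $I$ segments of $n$ rounds. We index the segments by $b\in[PI]$ and write $b(t)$ for the segment of round $t$. Put
$$N=(q+1)n,\quad a=N^{-1/2},\quad r=(2I)^{-1/2},\quad\delta=\frac{ar}{16N},\quad\mu=\frac\delta8,\quad W=nIr .$$
Since $W^2=n^2I/2\ge nT/(4P)\ge36\cdot4^PkT$, we have
$$6\sqrt{kT}\le2^{-P}W. \tag{7}$$

*The instance.* Draw a uniformly random orthonormal list
$$e_1,v_{1,1},\dots,v_{1,N},\ e_2,v_{2,1},\dots,v_{2,N},\ \dots,\ e_{PI},v_{PI,1},\dots,v_{PI,N}.$$
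It has at most $3qT$ members. In stage $j$ the loss is $f_t(x)=-2^{j-P}e_{b(t)}^\top x$, and after stage $P$ it is zero. Define
$$\psi_{b,i}(x)=a\,e_b^\top x-v_{b,i}^\top x-i\delta,\qquad\varphi(x)=\max\Big\{0,\ \max_{b,i}\psi_{b,i}(x)\Big\}.$$
The function $\varphi$ is convex and $2$-Lipschitz. We use the following standard properties of its Moreau envelope $\varphi_\mu(x)=\min_y\{\varphi(y)+\|x-y\|^2/(2\mu)\}$.

- It is convex and differentiable, and $\max\{0,\varphi-2\mu\}\le\varphi_\mu\le\varphi$.
- Its gradient has norm at most $2$ and is $(1/\mu)$-Lipschitz.
- The minimizer $y$ lies within distance $2\mu$ of $x$, and $\nabla\varphi_\mu(x)=(x-y)/\mu$.

By the last property, if two convex $2$-Lipschitz functions agree within distance $2\mu$ of $x$, then their envelopes have the same value and gradient at $x$.

Let $g=\mu^\nu\varphi_\mu/4$. Then $g\ge0$, $g(0)=0$, and
$$\|\nabla g(x)-\nabla g(y)\|\le\mu^\nu\min\{1,\|x-y\|/\mu\}\le\|x-y\|^\nu .$$
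So Assumption 1 holds with $H=1$.

*Low regret forces the learner to move.* For each stage $j$, let
$$u_j=r\sum_{b\text{ in stage }j}\Big(e_b+a\sum_{i=1}^Nv_{b,i}\Big).$$
We have $\|u_j\|=1$ and $\psi_{b,i}(u_j)=-i\delta$ for all $b$ and $i$. Hence $u_j\in\mathcal K$.

Let $s_j=\mathbb E\sum_{t\text{ in stage }j}e_{b(t)}^\top x_t$, where the expectation includes the random list. Setting all losses after stage $j$ to zero gives another admissible instance, and it does not change the decisions in stages $1,\dots,j$. The regret guarantee on that instance, against $u_j$, and (7) give
$$2^{j-P}W-\sum_{i\le j}2^{i-P}s_i\le2^{-P}W .$$
Thus $\sum_{i\le j}2^{i-j}s_i\ge W/2$ for every $j$. By Lemma 7,
$$\sum_{j=1}^Ps_j\ge PW/4. \tag{8}$$

*Feasible directions are found too late.* We may assume that the learner makes exactly $q$ queries per round, and we count each decision as one more query. Segment $b$ then contains $N$ queries $y_{b,1},\dots,y_{b,N}$.

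Let $\varphi^{b,i}$ be the maximum of $0$, of all pieces from segments before $b$, and of $\psi_{b,1},\dots,\psi_{b,i}$. Consider an auxiliary game, with the same list and the same random seed, in which $y_{b,i}$ is answered using $\varphi^{b,i}$ in place of $\varphi$.

In this game, $y_{b,i}$ is determined by the seed and the vectors that precede $v_{b,i}$ in the list. Call $v_{b,i}$ and all later vectors *hidden* at this query. Conditionally on the seed and the preceding vectors, a hidden vector $w$ is uniform on the unit sphere of a subspace of dimension at least $d-3qT$. By Chebyshev's inequality,
$$\Pr\big(|w^\top y_{b,i}|>\delta/4\big)\le\frac{16}{\delta^2(d-3qT)}.$$
Let $\mathcal E$ be the event that $|w^\top y_{b,i}|\le\delta/4$ for every query and every vector hidden at it. There are at most $6q^2T^2$ such pairs. Moreover $\delta^{-2}=256N^3/r^2$, $N\le2qT$ and $1/r\le\sqrt{2T}$. For a large enough $C$, the union bound therefore gives $\Pr(\mathcal E^c)\le r/16$.

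On $\mathcal E$, every point $y$ within distance $2\mu=\delta/4$ of $y_{b,i}$ satisfies $|w^\top y|\le\delta/2$ for all hidden $w$. At such points, $\psi_{b,i'}\le\psi_{b,i}$ for $i'>i$, and all pieces from later segments are nonpositive. Hence $\varphi=\varphi^{b,i}$ there, and the auxiliary answer is the true answer. By induction on the queries, the two games coincide on $\mathcal E$.

*The violation.* The vector $v_{b,N}$ is hidden throughout segment $b$. On $\mathcal E$, every decision in that segment therefore satisfies
$$\varphi_\mu(x_t)\ge\psi_{b,N}(x_t)-2\mu\ge a\,e_b^\top x_t-(N+\tfrac12)\delta\ge a\big(e_b^\top x_t-r/8\big).$$
Outside $\mathcal E$, we still have $\varphi_\mu(x_t)\ge0\ge a(e_b^\top x_t-1)$. Hence
$$\mathbb E\,\varphi_\mu(x_t)\ge a\big(\mathbb E\,e_b^\top x_t-3r/16\big).$$
Sum this over the first $PIn$ rounds and use (8). The remaining rounds contribute nonnegative terms, so
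$$\mathbb E\sum_{t=1}^Tg(x_t)\ge\frac{\mu^\nu}{4}\cdot\frac{aPW}{16}\ge\frac{\mu^\nu arT}{128}\ge2^{-14}\,r^{1+\nu}N^{-(1+3\nu)/2}\,T .$$
Since $r^2\ge Pn/(2T)$ and $N\le2qn$, the right side is at least
$$2^{-17}\sqrt P\;T^{(1-\nu)/2}\,n^{-\nu}\,q^{-(1+3\nu)/2}.$$
Finally, $P\nu\le1$ gives $n^\nu\le576k^\nu$, and $P\ge\Lambda_\nu/22$. The expectation is thus at least $c\,\Phi$. Some fixed list does at least as well as the average. ∎

**Remark.** Theorems 3 and 8 show that, when $0\in\mathcal K$ and $k\le T/576$, the dimension-free minimax violation is $\Theta(\Phi)$, both hard and signed. The constants do not depend on $\nu$, $k$, $q$ or $T$. Every $O(\sqrt T)$ regret guarantee is covered by a constant $k$.

In the construction, $\mathcal K$ contains a small ball around the origin, and for $\nu=0$ the constraint is $(H/2)$-Lipschitz. The losses can be made nonnegative by adding a constant. The lower bound $\Omega(\sqrt{T\log T})$ therefore holds within the setting of Mahdavi et al.

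Our last result shows that the additional term in Theorem 6 is necessary for $p=2$. For constraints $Ax\le0$, a *matrix-vector learner* sees $Ax_t$ and may request $2q$ products of the form $Ay$ or $A^\top\lambda$ in each round. Algorithm 3 is such a learner, and it guarantees $V_{T,2}\le20LR\sqrt\Lambda/q$ whenever $\|A\|_{\rm op}\le L$.

**Theorem 9.** *Let $T\ge14400k$, $d=10qT$ and $m=2d$. Suppose that a deterministic matrix-vector learner has $\mathfrak R_T\le6GR\sqrt{kT}$ for all $G$-Lipschitz linear losses and all $A\in\mathbb R^{m\times d}$ with $\|A\|_{\rm op}\le L$. Then on one such instance*
$$V_{T,2}\ge\frac{LR\sqrt\Lambda}{500\,q}.$$

The proof is in Appendix A.

## 6. Conclusion

We have determined the optimal dimension-free violation of fixed long term constraints as a function of the regret budget, the number of queries per round and the smoothness of the constraints. For smooth constraints, one query per round gives $O(\sqrt T)$ regret and constant violation without Slater's condition.

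Three questions remain open. First, Theorem 9 concerns deterministic learners and the Euclidean norm, and we do not know whether the factor $\sqrt{\log T}$ in Theorem 6 is needed for randomized learners or for $p=\infty$. Second, our algorithms query auxiliary points, and it would be useful to know whether the same rates are possible with gradients at the played points only. Third, the corresponding trade-off for strongly convex losses is not covered here.

## Appendix A. Proof of Theorem 9

Assume $G=R=1$. We construct a $d\times d$ matrix $Z$ with $\|Z\|_{\rm op}\le2$ and let
$$A=\frac L3\begin{pmatrix}Z\\-Z\end{pmatrix}.$$
Then $\|A\|_{\rm op}\le L$ and $V_{T,2}=\frac L3\|ZX\|$, where $X=\sum_tx_t$. A product with $A$ or $A^\top$ reduces to one product with $Z$ or $Z^\top$. Counting the decision, each round has at most $3q$ products.

*Parameters.* Let $P=\lfloor\log_{16}(T/(900k))\rfloor$, so that $P\ge1$ and $P\ge\Lambda/30$. Split all $T$ rounds into $P$ stages of length $n$ or $n+1$, where $n=\lfloor T/P\rfloor$. Put
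$$N=6qn,\qquad a=N^{-1/2},\qquad\gamma_j=2^{j-P}/\sqrt P .$$
Each stage has at most $N$ products. From $n\ge T/(2P)$, $P^{3/2}\le2^P$ and $30\cdot4^P\le\sqrt{T/k}$, we get
$$6\sqrt{kT}\le\gamma_1n/5. \tag{9}$$

*The instance.* For $j\in[P]$, we choose right vectors $e_j,v_{j,1},\dots,v_{j,N}$ and left vectors $w_{j,0},\dots,w_{j,N}$. The right vectors of all stages together are orthonormal, and so are the left vectors. Set
$$Z=\sum_{j=1}^P\Big(a\,w_{j,0}e_j^\top+\sum_{i=1}^N(w_{j,i}-w_{j,i-1})v_{j,i}^\top\Big),\qquad Z_j=Z-w_{j,N}v_{j,N}^\top .$$
In these bases, $Z$ and $Z_j$ are bidiagonal with entries of absolute value at most $1$, so their norms are at most $2$. The loss in stage $j$ is $f_t(x)=-\gamma_j(e_1+\dots+e_j)^\top x$, which is $1$-Lipschitz.

The vectors are chosen while simulating the learner:

- At the start of stage $j$, choose $e_j$ and $w_{j,0}$.
- When the $i$-th product of the stage is requested, choose $v_{j,i}$ and $w_{j,i}$ before answering.
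- At the end of the stage, choose its remaining vectors.

Each new vector is a unit vector orthogonal to all vectors on its side that have been chosen or submitted so far, including the current request. This is possible because $P(N+1)+3qT\le d$.

By orthogonality, every answer depends only on vectors already chosen, so it is consistent with the final matrix $Z$. Moreover, every right vector submitted up to the end of stage $j$ is orthogonal to $v_{j,N}$, and every such left vector is orthogonal to $w_{j,N}$. The learner therefore makes the same decisions on $Z$ and on $Z_j$ through stage $j$.

*Low regret forces the learner to move.* The unit vector $u_j=(e_j+a\sum_iv_{j,i})/\sqrt2$ satisfies $Z_ju_j=0$. Let $e=\sum_{j=1}^Pe_j$ and $s_j=\sum_{t\text{ in stage }j}e^\top x_t$. Decisions in stage $j$ are orthogonal to $e_i$ for $i>j$, so the learner's loss in that stage is $-\gamma_js_j$.

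Apply the regret guarantee to the instance with matrix $Z_j$ and zero losses after stage $j$. With the comparator $u_j$ and (9), it gives
$$\frac{\gamma_jn}{\sqrt2}-\sum_{i\le j}\gamma_is_i\le\frac{\gamma_jn}{5}.$$
Hence $\sum_{i\le j}2^{i-j}s_i\ge n/2$ for every $j$. Lemma 7 yields $e^\top X\ge Pn/4$ on the instance with matrix $Z$.

*The violation.* Let $\lambda=\sum_{j=1}^P\sum_{i=0}^Nw_{j,i}$. Then $Z^\top\lambda=ae$ and $\|\lambda\|=\sqrt{P(N+1)}$. Since $N+1\le7qn$,
$$\|ZX\|\ge\frac{a\,e^\top X}{\|\lambda\|}\ge\frac{n\sqrt P}{4\sqrt{N(N+1)}}\ge\frac{\sqrt P}{28q}.$$
Therefore $V_{T,2}\ge L\sqrt P/(84q)\ge L\sqrt\Lambda/(500q)$. ∎
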